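\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\up}[1]{^{(#1)}}
\newcommand{\Dn}{\Delta_n}
\newcommand{\DD}{\Delta_i^n}
\newcommand{\snt}{\sum_{i=1}^{\lfloor nt\rfloor}}
\newcommand{\ucp}{\overset{\text{u.c.p.}}{\longrightarrow}}
\newcommand{\BSS}{\ensuremath{\mathcal{BSS}}}

\title{A martingale proof of the weak law of large numbers for the realised covariation of bivariate Brownian semistationary processes}
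\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Granelli and Veraart showed that the scaled realised covariation of a bivariate Brownian semistationary process with decreasing kernels converges to the integrated product of its two volatilities and its stochastic correlation. We give a short, self-contained proof. Cutting each increment along the sampling grid turns the main error term into a sum of martingales, one for each pair of lags, and the resulting bounds from Doob's inequality add up by telescoping. No Gaussian computation and no estimate of the correlation between increments is required. Several of the original hypotheses become unnecessary, among them the independence and the H\"older continuity of volatility and correlation.
\end{abstract}

\section{Introduction}

This article gives a short proof that realised covariation, suitably scaled, recovers the dependence between the components of a bivariate Brownian semistationary (\BSS) process.

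Put $\Dn=1/n$ and $\DD X=X_{i\Dn}-X_{(i-1)\Dn}$. For two semimartingales, the sums $\sum_{i\le nt}\DD X\up1\DD X\up2$ converge to the quadratic covariation, uniformly on compacts in probability (u.c.p.). A \BSS{} process has components
\[
X\up j_t=\int_{-\infty}^t g\up j(t-s)\,\sigma\up j_s\,dW\up j_s,\qquad d\langle W\up1,W\up2\rangle_s=\rho_s\,ds,
\]
which are in general not semimartingales, and the sums then have to be rescaled. The main theorem of \citet[Theorem~3.8]{GV17} states that, for decreasing kernels $g\up j$ and under further conditions,
\begin{equation}\label{eq:main}
\frac{\Dn}{c(\Dn)}\snt \DD X\up1\DD X\up2\ \ucp\ \int_0^t\sigma\up1_s\sigma\up2_s\rho_s\,ds,\qquad\text{as }n\to\infty,
\end{equation}
where $c(\Dn)$ is the deterministic factor defined in \eqref{eq:c} below.

Their proof follows the univariate one of \citet{BNS09}. It conditions on volatility and correlation, expands the variance by the Gaussian formula for fourth moments, and applies a decay estimate for the correlations of the increments which is proved in \citet{GV19}. Uniformity in time is a separate step, based on polarisation and the univariate theory. Later multivariate laws of large numbers, in \citet{GV19} and \citet{PV19}, are deduced from central limit theorems obtained by Malliavin calculus; see also \citet{LPV21}. In one dimension, \citet[Theorem~3]{BCP11} allow adapted c\`adl\`ag volatility and general powers. They pass through a limit theorem for Gaussian arrays, and they too need control of the correlations. \citet{Cho20} approximates general variation functionals of stochastic PDEs by martingale-type sums, and points out that this also works for moving averages.

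For the product of two increments, no such approximation is needed. We cut the stochastic integral defining each increment at the grid points. For fixed $k$ and $l$, the compensated products of the piece at lag $k$ in the first component and the piece at lag $l$ in the second are \emph{exactly} martingale differences. Doob's inequality bounds their partial sums uniformly in time, and the sum of these bounds over the lags telescopes because the kernels are monotone. This one step replaces the conditioning, the fourth moment expansion, the correlation estimate and the polarisation, and the volatility is never frozen on blocks. A second telescoping sum disposes of the noise from before time zero.

Two ingredients are borrowed. Splitting a dependent sum into martingales indexed by the lag is a classical device for time series, see \citet{McL75} and, for sample covariances of linear processes, \citet{PS92}. The measures $\pi_n$ by which we identify the limit are due to \citet{BNS09}, and their bivariate form is that of \citet{GV17}. Our contribution is to observe that monotonicity alone gives the summability which the time series device requires, uniformly in the sampling frequency, and that \eqref{eq:main} follows from this.

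Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:results} states the three laws of large numbers of \citet{GV17}, with the hypotheses that we need, and Section~\ref{sec:conclusion} concludes. All three laws are proved in Section~\ref{sec:proofs}; the proof of \eqref{eq:main} is in Section~\ref{sec:mainproof} and does not depend on Section~\ref{sec:firstproof}. Appendix~\ref{sec:background} lists the textbook facts that we use.

\section{The setting}\label{sec:setting}

Fix $T>0$ and a filtered probability space $(\Omega,\F,(\F_t)_{t\in\R},\Prob)$ satisfying the usual conditions. Let $W\up1$ and $\tilde W$ be independent $\F_t$-Brownian measures on $\R$, so that their increments after any fixed time form a planar $\F_t$-Brownian motion. Let $\rho$ be an adapted c\`adl\`ag process with values in $[-1,1]$, and set
\[
dW\up2_s=\rho_s\,dW\up1_s+\sqrt{1-\rho_s^2}\,d\tilde W_s .
\]
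Then $d\langle W\up j\rangle_s=ds$ and $d\langle W\up1,W\up2\rangle_s=\rho_s\,ds$. The index $j$ always ranges over $\{1,2\}$.

\citet{GV17} take $\rho$ independent of the filtration. This is a special case of our setting: adjoining the whole path of such a $\rho$ to every $\F_t$ makes it adapted and preserves the Brownian property.

\begin{definition}[Bivariate moving average process with stochastic correlation]\label{def:Y}
Let $g\up1,g\up2\colon\R\to[0,\infty)$ be square integrable Borel functions which vanish on $(-\infty,0]$. The process $\mathbf Y$ has components
\[
Y\up j_t=\int_{-\infty}^t g\up j(t-s)\,dW\up j_s,\qquad t\in[0,T].
\]
\end{definition}

\subsection{Increments and the scaling factor}

With $\varphi\up j_n(u)=g\up j(u)-g\up j(u-\Dn)$ we have
\[
\DD Y\up j=\int_{-\infty}^{i\Dn}\varphi\up j_n(i\Dn-s)\,dW\up j_s.
\]
The scaling factor is
\begin{equation}\label{eq:c}
\begin{split}
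c(\Dn)&=\int_0^\infty\varphi\up1_n(u)\varphi\up2_n(u)\,du\\
&=\int_0^{\Dn}g\up1(s)g\up2(s)\,ds+\int_0^\infty\prod_{j=1}^2\bigl(g\up j(s+\Dn)-g\up j(s)\bigr)\,ds .
\end{split}
\end{equation}
Our estimates are expressed through the root mean square of the kernel over the first sampling interval,
\[
\gamma\up j_n=\Bigl(n\int_0^{\Dn}g\up j(s)^2\,ds\Bigr)^{1/2}.
\]
The notation $V^n\ucp V$ means that $\sup_{t\in[0,T]}|V^n_t-V_t|\to0$ in probability.

\subsection{Behaviour of the kernels at zero}

A measurable function $L\colon(0,\infty)\to(0,\infty)$ is \emph{slowly varying at zero} if $L(\lambda x)/L(x)\to1$ as $x\downarrow0$, for every $\lambda>0$.

\begin{assumption}\label{as:rv}
There are $\delta\up j\in(-\frac12,\frac12)\setminus\{0\}$ and functions $L\up j_1$, slowly varying at zero, such that
\[
\int_0^x g\up j(s)^2\,ds=x^{2\delta\up j+1}L\up j_1(x).
\]
\end{assumption}

We use this assumption through its immediate consequence
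\begin{equation}\label{eq:q}
\frac{\int_{\Dn}^{2\Dn}g\up j(s)^2\,ds}{\int_0^{\Dn}g\up j(s)^2\,ds}\longrightarrow q\up j:=2^{2\delta\up j+1}-1,\qquad\text{where } q\up j>0\text{ and }q\up j\ne1.
\end{equation}

\begin{example}
The Gamma kernel $g(x)=x^\delta e^{-\lambda x}$, $x>0$, with $\lambda>0$ and $0<|\delta|<\frac12$, satisfies Assumption~\ref{as:rv}. It is decreasing when $\delta<0$.
\end{example}

\section{Results}\label{sec:results}

\subsection{Weak laws of large numbers for bivariate moving average processes}

\subsubsection{Scenario 1: The product of the kernels has a finite limit at zero}

The first law concerns the realised covariation without scaling. The following conditions, taken from Assumptions~2.1, 2.2 and~3.1 of \citet{GV17}, are used for this law only.

\begin{assumption}\label{as:first}
There are $b\up j>0$ and functions $L\up j_2$, slowly varying at zero, such that:
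\begin{enumerate}
\item[(i)] $g\up j$ is differentiable on $(0,\infty)$, and $|(g\up j)'|$ is non-increasing and square integrable on $[b\up j,\infty)$;
\item[(ii)] $\int_0^{b\up j}\bigl(g\up j(s+x)-g\up j(s)\bigr)^2\,ds=x^{2\delta\up j+1}L\up j_2(x)$;
\item[(iii)] either $\delta\up1+\delta\up2>0$, or $\delta\up1+\delta\up2=0$ and $L\up1_2(x)L\up2_2(x)\to0$ as $x\downarrow0$;
\item[(iv)] $g\up1(x)g\up2(x)$ has a finite limit $\ell$ as $x\downarrow0$.
\end{enumerate}
\end{assumption}

\begin{theorem}[First law of large numbers]\label{thm:first}
Under Assumptions~\ref{as:rv} and~\ref{as:first},
\[
\snt\DD Y\up1\DD Y\up2\ \ucp\ \ell\int_0^t\rho_s\,ds,\qquad\text{as }n\to\infty.
\]
More precisely, $\ell=0$ and $\E\sum_{i=1}^{\lfloor nT\rfloor}|\DD Y\up1\DD Y\up2|\to0$.
\end{theorem}

The convergence is Theorem~3.2 of \citet{GV17}. Their Remark~3.1 notes that $\ell=0$ if the kernels themselves are regularly varying. That extra condition is not needed, which is why the theorem reduces to the Cauchy--Schwarz inequality.

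\subsubsection{Scenario 2: Decreasing kernels}

\begin{assumption}\label{as:mono}
Both kernels are non-increasing on $(0,\infty)$.
\end{assumption}

\begin{theorem}[Second law of large numbers]\label{thm:second}
Under Assumptions~\ref{as:rv} and~\ref{as:mono},
\[
\frac{\Dn}{c(\Dn)}\snt\DD Y\up1\DD Y\up2\ \ucp\ \int_0^t\rho_s\,ds,\qquad\text{as }n\to\infty.
\]
\end{theorem}

This contains Theorem~3.6 of \citet{GV17}. It is the case $\sigma\up1=\sigma\up2=1$ of the main theorem, to which we now turn.

\subsection{Weak law of large numbers for bivariate Brownian semistationary processes}

\begin{definition}[Bivariate \BSS{} process with stochastic correlation]\label{def:X}
Take kernels as in Definition~\ref{def:Y} and adapted c\`adl\`ag processes $\sigma\up1,\sigma\up2$ such that, for each $t\in[0,T]$, almost surely
\begin{equation}\label{eq:exists}
\int_{-\infty}^t\bigl(g\up j(t-s)\sigma\up j_s\bigr)^2\,ds<\infty.
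\end{equation}
The process $\mathbf X$ has components
\[
X\up j_t=\int_{-\infty}^t g\up j(t-s)\,\sigma\up j_s\,dW\up j_s,\qquad t\in[0,T].
\]
\end{definition}

\begin{theorem}[Law of large numbers]\label{thm:main}
Under Assumptions~\ref{as:rv} and~\ref{as:mono},
\[
\frac{\Dn}{c(\Dn)}\snt \DD X\up1\DD X\up2\ \ucp\ \int_0^t\sigma\up1_s\sigma\up2_s\rho_s\,ds,\qquad\text{as }n\to\infty.
\]
The conclusion remains true if Assumption~\ref{as:rv} is replaced by
\begin{equation}\label{eq:weak}
g\up1(0^+)=g\up2(0^+)=\infty\qquad\text{and}\qquad\gamma\up1_n\gamma\up2_n=O\bigl(n\,c(\Dn)\bigr).
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~3.8 of \citet{GV17}. Indeed, Assumption~\ref{as:rv} is the first half of their Assumption~2.2, Assumption~\ref{as:mono} is their Assumption~3.2, and \eqref{eq:exists} is part of their Definition~3.7. We do not use the smoothness of the kernels, the second half of their Assumption~2.2, the conditions on the variograms and on $c$ (their Assumptions~3.3 and~3.4), the independence and integrability conditions on the volatilities (their Assumption~3.5), or any H\"older continuity. In both statements monotonicity forces $q\up j\le1$ in \eqref{eq:q}, so only exponents $\delta\up j<0$ actually occur.
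\end{remark}

\begin{remark}
If $g\up1=g\up2$, the second condition in \eqref{eq:weak} is immediate from \eqref{eq:c}. The theorem then holds for every unbounded, non-increasing, square integrable kernel. For bounded kernels the limit can be different, as the example $g(x)=e^{-\lambda x}1_{(0,1)}(x)$ shows; see \citet[Section~5]{BCP11}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For decreasing kernels, the consistency of the scaled realised covariation follows from standard martingale inequalities and telescoping. Volatility and correlation need only be adapted and c\`adl\`ag, so they may jump and may depend on the driving noise.

The argument relies on the statistic being bilinear in the increments and on the kernels being monotone. It does not replace the Gaussian methods cited in the introduction for other powers or for central limit theorems. As in the original result, the scaling factor depends on the kernels and would have to be estimated in applications.

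\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|$ for the norm of $L^2((0,\infty))$. In estimates which involve a single component we omit the superscript $(j)$.

\subsection{Proof of Theorem~\ref{thm:first}}\label{sec:firstproof}

Put $d_n=n\int_0^b(g(s+\Dn)-g(s))^2\,ds=\Dn^{2\delta}L_2(\Dn)$. Then
\[
n\|\varphi_n\|^2=\gamma_n^2+d_n+n\int_b^\infty\bigl(g(s+\Dn)-g(s)\bigr)^2\,ds .
\]
By the mean value theorem and Assumption~\ref{as:first}(i), the last term is at most $\Dn\int_b^\infty g'(s)^2\,ds$. This is $o(d_n)$ by \eqref{eq:slow}, since $2\delta<1$. For $\Dn\le b$, the triangle inequality in $L^2((0,\Dn))$ and \eqref{eq:q} give
\[
\sqrt{d_n}\ \ge\ \Bigl|\Bigl(n\int_{\Dn}^{2\Dn}g(s)^2\,ds\Bigr)^{1/2}-\gamma_n\Bigr|=\bigl(|\sqrt q-1|+o(1)\bigr)\gamma_n .
\]
As $q\neq1$, we get $\gamma_n^2=O(d_n)$, and so $n\|\varphi_n\|^2=O(d_n)$. By Assumption~\ref{as:first}(iii) and \eqref{eq:slow} we have $d\up1_nd\up2_n\to0$, hence
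\[
\eta_n:=n\|\varphi\up1_n\|\,\|\varphi\up2_n\|\to0.
\]
Since $\|\DD Y\up j\|_2=\|\varphi\up j_n\|$, and $\varphi\up j_n=g\up j$ on $(0,\Dn]$, the Cauchy--Schwarz inequality yields
\[
\E\sum_{i=1}^{\lfloor nT\rfloor}|\DD Y\up1\DD Y\up2|\le T\eta_n\qquad\text{and}\qquad 0\le n\int_0^{\Dn}g\up1(s)g\up2(s)\,ds\le\eta_n .
\]
The average in the second inequality tends to $\ell$, so $\ell=0$. \qed

\subsection{Proof of Theorems~\ref{thm:second} and~\ref{thm:main}}\label{sec:mainproof}

\subsubsection{Notation and preliminary remarks}

By Assumption~\ref{as:mono}, each $\varphi\up j_n$ is non-negative on $(0,\Dn]$ and non-positive on $(\Dn,\infty)$, and
\begin{equation}\label{eq:signs}
\varphi\up1_n\varphi\up2_n\ge0,\qquad n\,c(\Dn)\ge g\up1(\Dn)g\up2(\Dn),\qquad\gamma\up j_n\ge g\up j(\Dn).
\end{equation}

We first check that Assumption~\ref{as:rv} implies \eqref{eq:weak}. The limit $g(0^+)$ is positive because $g$ does not vanish identically. If it were finite, the ratio in \eqref{eq:q} would tend to $1$, so it is infinite. Moreover,
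\[
g(\Dn)^2\ge n\int_{\Dn}^{2\Dn}g(s)^2\,ds=(q+o(1))\gamma_n^2
\]
with $q>0$, and \eqref{eq:signs} gives the second part of \eqref{eq:weak}. From now on we use only Assumption~\ref{as:mono} and \eqref{eq:weak}. By \eqref{eq:signs}, the sequences $\gamma\up1_n$, $\gamma\up2_n$ and $n\,c(\Dn)$ all tend to infinity.

The proof rests on the following bound, in which the norms are summed without being squared.

\begin{lemma}\label{lem:sum}
For $k\ge0$ let $a\up j_k=\bigl(\int_{k\Dn}^{(k+1)\Dn}\varphi\up j_n(u)^2\,du\bigr)^{1/2}$. Then
\[
\sum_{k\ge0}a\up j_k\le4\sqrt{\Dn}\,\gamma\up j_n.
\]
\end{lemma}

\begin{proof}
We have $a_0=\sqrt{\Dn}\,\gamma_n$. Also $a_1\le a_0$, because $|\varphi_n(u)|\le g(u-\Dn)$ for $u>\Dn$. The remaining terms telescope:
\[
\sum_{k\ge2}a_k\le\sqrt{\Dn}\sum_{k\ge2}\bigl(g((k-1)\Dn)-g((k+1)\Dn)\bigr)\le2\sqrt{\Dn}\,g(\Dn)\le2a_0 .\qedhere
\]
\end{proof}

By localisation we may assume that, for some constant $K$,
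\begin{equation}\label{eq:loc}
\sup_{s\ge0}|\sigma\up j_s|\le K\qquad\text{and}\qquad\int_{-\infty}^0\bigl(g\up j(-s)\sigma\up j_s\bigr)^2\,ds\le K .
\end{equation}
To see this, replace $\sigma_s$ by $(-K)\vee(\sigma_s\wedge K)$ for $s\ge0$, and by zero at those $s<0$ for which $\int_{-\infty}^s(g(-u)\sigma_u)^2\,du>K$. The new processes satisfy \eqref{eq:loc}. They are progressively measurable, and c\`adl\`ag on $[0,\infty)$, which is all the regularity used below. By the c\`adl\`ag property and \eqref{eq:exists} with $t=0$, they agree with the old ones on $(-\infty,T]$ on an event whose probability tends to one as $K\to\infty$. On that event both sides of \eqref{eq:main} are almost surely unchanged. Below, $C$ denotes a constant depending only on $K$ and $T$.

We now cut the increments along the grid. Let $N=\lfloor nT\rfloor$ and $h_s=\sigma\up1_s\sigma\up2_s\rho_s1_{\{s>0\}}$. Let $I_m=((m-1)\Dn,m\Dn]$ for $m\ge1$, and $I_m=\emptyset$ for $m\le0$. For $1\le i\le N$ and $k\ge0$ define
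\begin{align*}
Z\up j_{i,k}&=\int_{I_{i-k}}\varphi\up j_n(i\Dn-s)\,\sigma\up j_s\,dW\up j_s, & Z\up j_i&=\sum_{k\ge0}Z\up j_{i,k},\\
v_{i,k}&=\int_{I_{i-k}}(\varphi\up1_n\varphi\up2_n)(i\Dn-s)\,h_s\,ds, & v_i&=\sum_{k\ge0}v_{i,k}.
\end{align*}
These sums are finite, since the terms with $k\ge i$ vanish. As $s$ runs through $I_{i-k}$, the argument $i\Dn-s$ stays between $k\Dn$ and $(k+1)\Dn$. So \eqref{eq:loc}, the Burkholder--Davis--Gundy inequality \eqref{eq:bdg} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pieces}
\|Z\up j_{i,k}\|_4\le Ca\up j_k,\qquad|v_{i,k}|\le Ca\up1_ka\up2_k .
\end{equation}
We have $\DD X\up j=Z\up j_i+P\up j_i$, where
\[
P\up j_i=\int_{-\infty}^0\varphi\up j_n(i\Dn-s)\,\sigma\up j_s\,dW\up j_s
\]
is the contribution of negative times. Hence the realised covariation equals $A_n(t)+B_n(t)+R_n(t)$, where
\begin{gather*}
A_n(t)=\snt\bigl(Z\up1_iZ\up2_i-v_i\bigr),\qquad B_n(t)=\snt v_i,\\
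R_n(t)=\snt\bigl(Z\up1_iP\up2_i+P\up1_iZ\up2_i+P\up1_iP\up2_i\bigr).
\end{gather*}

\subsubsection{The martingale term $A_n$}

\begin{proposition}\label{prop:A}
We have $\bigl\|\sup_{t\le T}|A_n(t)|\bigr\|_2\le Cn^{-1/2}\gamma\up1_n\gamma\up2_n$.
\end{proposition}

\begin{proof}
Expanding the product gives
\[
A_n(t)=\sum_{k,l\ge0}\ \snt U^{k,l}_i,\qquad U^{k,l}_i=Z\up1_{i,k}Z\up2_{i,l}-1_{\{k=l\}}v_{i,k}.
\]
Fix $k,l$ and put $\mathscr G_i=\F_{(i-\min(k,l))\Dn}$. Then $U^{k,l}_i$ is $\mathscr G_i$-measurable and $\E[U^{k,l}_i\mid\mathscr G_{i-1}]=0$. Indeed, if $k<l$, then $Z\up2_{i,l}$ is $\mathscr G_{i-1}$-measurable and $Z\up1_{i,k}$ has conditional mean zero. The case $k>l$ is symmetric, and the case $k=l$ is the It\^o isometry \eqref{eq:iso}.

By \eqref{eq:pieces}, $\|U^{k,l}_i\|_2\le Ca\up1_ka\up2_l$. Applying Doob's inequality \eqref{eq:doob} for each pair $(k,l)$, and then Lemma~\ref{lem:sum}, we obtain
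\[
\Bigl\|\sup_{t\le T}|A_n(t)|\Bigr\|_2\le C\sqrt N\sum_{k,l\ge0}a\up1_ka\up2_l\le Cn^{-1/2}\gamma\up1_n\gamma\up2_n .\qedhere
\]
\end{proof}

\subsubsection{The compensator $B_n$}

\begin{proposition}\label{prop:B}
Almost surely, $B_n(t)/(n\,c(\Dn))\to\int_0^th_s\,ds$ uniformly on $[0,T]$.
\end{proposition}

\begin{proof}
By \eqref{eq:c} and \eqref{eq:signs}, $\pi_n(du)=\varphi\up1_n(u)\varphi\up2_n(u)\,du/c(\Dn)$ is a probability measure on $(0,\infty)$. Let $\varepsilon>0$. On $(\varepsilon+\Dn,\infty)$ we have $|\varphi\up1_n|\le g\up1(\varepsilon)$, while
\[
\int_{\varepsilon+\Dn}^\infty|\varphi\up2_n(u)|\,du=\int_\varepsilon^\infty\bigl(g\up2(u)-g\up2(u+\Dn)\bigr)\,du\le\int_\varepsilon^{\varepsilon+\Dn}g\up2(u)\,du\le\Dn g\up2(\varepsilon).
\]
Hence $\pi_n((\varepsilon+\Dn,\infty))\le g\up1(\varepsilon)g\up2(\varepsilon)/(n\,c(\Dn))\to0$.

For $r\in(0,T]$ put $h^n_r=\int h_{\lceil nr\rceil\Dn-u}\,\pi_n(du)$. Both $|h|$ and $|h^n|$ are bounded by $K^2$, and
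\[
|h^n_r-h_r|\le\sup_{|s-r|\le\varepsilon+\Dn}|h_s-h_r|+2K^2\pi_n((\varepsilon+\Dn,\infty)).
\]
Thus $h^n_r\to h_r$ at every continuity point of $h$, and so for all but countably many $r$. For $r\in I_i$ with $1\le i\le N$ we have $h^n_r=v_i/c(\Dn)$. Therefore $B_n(t)/(n\,c(\Dn))=\int_0^{\lfloor nt\rfloor\Dn}h^n_r\,dr$, and by dominated convergence
\[
\sup_{t\le T}\Bigl|\frac{B_n(t)}{n\,c(\Dn)}-\int_0^th_r\,dr\Bigr|\le\int_0^T|h^n_r-h_r|\,dr+K^2\Dn\to0 .\qedhere
\]
\end{proof}

\subsubsection{The remainder $R_n$ and the end of the proof}

\begin{proposition}\label{prop:R}
We have $\E\sup_{t\le T}|R_n(t)|\le C\bigl(\gamma\up1_n+\gamma\up2_n+1\bigr)$.
\end{proposition}

\begin{proof}
For $s<0$ the sum $\sum_{i\ge1}|\varphi_n(i\Dn-s)|$ telescopes and is at most $g(-s)$. The sum of the squares is therefore at most $g(-s)^2$, and the It\^o isometry and \eqref{eq:loc} give
\[
\sum_{i=1}^N\E P_i^2\le\E\int_{-\infty}^0g(-s)^2\sigma_s^2\,ds\le K .
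\]
By \eqref{eq:pieces} and Lemma~\ref{lem:sum}, $\sum_{i=1}^N\E Z_i^2\le CN\bigl(\sum_ka_k\bigr)^2\le C\gamma_n^2$. The claim follows by applying the Cauchy--Schwarz inequality to each of the three sums in $R_n$.
\end{proof}

Since $\gamma\up1_n,\gamma\up2_n\to\infty$, Propositions~\ref{prop:A} and~\ref{prop:R} show that
\[
\E\sup_{t\le T}|A_n(t)+R_n(t)|=o\bigl(\gamma\up1_n\gamma\up2_n\bigr),
\]
which is $o(n\,c(\Dn))$ by \eqref{eq:weak}. Together with Proposition~\ref{prop:B}, this proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:second}. \qed

\appendix
\section{Background results}\label{sec:background}

\subsection{It\^o integrals and martingales}

The facts in this subsection can be found in \citet[Chapters~II and~IV]{RY99}. Let $f\up1,f\up2$ be progressively measurable with $\E\int_a^b(f\up j_s)^2\,ds<\infty$, and put $M\up j=\int_a^bf\up j_s\,dW\up j_s$. Then $\E[M\up j\mid\F_a]=0$, and the It\^o isometry states that
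\begin{equation}\label{eq:iso}
\E\bigl[(M\up j)^2\bigr]=\E\int_a^b(f\up j_s)^2\,ds,\qquad
\E\Bigl[M\up1M\up2-\int_a^bf\up1_sf\up2_s\rho_s\,ds\Bigm|\F_a\Bigr]=0 .
\end{equation}
The Burkholder--Davis--Gundy inequality gives, with a universal constant $C_4$,
\begin{equation}\label{eq:bdg}
\|M\up j\|_4\le C_4\Bigl\|\Bigl(\int_a^b(f\up j_s)^2\,ds\Bigr)^{1/2}\Bigr\|_4 .
\end{equation}
It\^o integrals are local: if two almost surely square integrable integrands coincide on an event, then so do their integrals, almost surely on that event. Locality and the first identity in \eqref{eq:iso} extend to $a=-\infty$ by passing to the limit.

For square integrable martingale differences $U_1,\dots,U_N$, Doob's inequality reads
\begin{equation}\label{eq:doob}
\Bigl\|\max_{m\le N}\Bigl|\sum_{i=1}^mU_i\Bigr|\Bigr\|_2\le2\Bigl(\sum_{i=1}^N\|U_i\|_2^2\Bigr)^{1/2}.
\end{equation}

\subsection{Slowly varying functions}

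If $L$ is slowly varying at zero, then
\begin{equation}\label{eq:slow}
x^\alpha L(x)\to0\quad\text{and}\quad x^\alpha/L(x)\to0\qquad\text{as }x\downarrow0,\text{ for every }\alpha>0;
\end{equation}
see \citet[Proposition~1.3.6]{BGT89}. This is used only for Theorem~\ref{thm:first}.

\end{document}
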